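# On the number of Bayesian hypergraph models

Claude

*Autonomous unpublished manuscript*

## Abstract

Javidian, Lu, Valtorta and Wang showed that directed acyclic hypergraphs on $n$ vertices admit $2^{\Omega(2^n/n)}$ factorizations. We determine asymptotically how many different families of distributions these hypergraphs define. The variables have a common finite state space with at least two states, and each chain component has its own normalizing constant. The answer is $(\gamma+o(1))\,n!\prod_{i<n}(D_i-1)$, where $D_i$ is the $i$th Dedekind number and $\gamma$ is a positive constant. This exceeds the number of hierarchical log-linear models by a doubly exponential factor. A typical model determines the causal order of all but boundedly many variables. For hyperedges with at most $r\ge3$ vertices, we determine the number of models up to an absolute constant factor, uniformly in $n$ and $r$. There is a threshold at $r/n=0.227\ldots$. Above it a typical model has $n-O(1)$ chain components, and below it $n-\Omega(n)$.

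## 1 Introduction

A probabilistic graphical model is a family of joint distributions described by a combinatorial structure on the variables. The number of families that such a language can describe is a basic measure of its expressive power. Directed acyclic graphs (DAGs) were counted by Robinson [13], and chain graphs by Steinsky [16]. Different graphs may describe the same family, and Schmid and Sly [15] proved that the number of Markov equivalence classes of DAGs is asymptotic to a constant times the number of DAGs. These numbers are all $2^{O(n^2)}$. Undirected hypergraphs describe the hierarchical log-linear models. Their number is asymptotic to the Dedekind number $D_n$, which was estimated by Kleitman [10] and Korshunov [12].

The Bayesian hypergraphs of Javidian, Lu, Valtorta and Wang [7] combine directions with hyperedges. For discrete variables they are products of conditional log-linear models, as in Goodman [5]. Remark 8 of [7] measures their expressive power by exhibiting $2^{\binom{n/2}{n/4}^2}$ factorizations, an exponent of order $2^n/n$. The best lower bound we can extract from the literature is $(1-o(1))D_n$. Its exponent has order $2^n/\sqrt n$, and it uses no directions at all.

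We find exactly how far these bounds can be improved. Fix a finite state space with at least two states, and let $N_n$ be the number of different sets of distributions defined by Bayesian hypergraphs on $n$ labelled variables. We prove that, for a constant $\gamma>0$,
$$N_n=\Big(\gamma-2^{-2^{n/2+O(\log n)}}\Big)\;n!\,\prod_{i=0}^{n-1}(D_i-1).$$
It follows that directions multiply the number of models by $2^{\Theta(2^n/n^{3/2})}$. The factor $n!$ reflects a causal property. A typical model determines the order of all but a bounded number of its variables, although its Markov properties say nothing about their relative order.

Small hyperedges matter most in applications, so we also count the models whose hyperedges have at most $r\ge3$ vertices. For fixed $r$ their number is asymptotic to $\gamma_r2^{\binom nr}n!/(\ln2)^n$, with $\gamma_r>0$. For arbitrary $r$ we determine it up to an absolute constant factor. The power of $\ln 2$ comes from chain components with several vertices. It appears when $r/n$ falls below $\alpha=0.227\ldots$, the root in $(0,1/2)$ of $H_2(\alpha)=1-\alpha$, where $H_2$ is the binary entropy function.

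The main difficulty is that a chain component with two vertices can be chosen in almost as many ways as two consecutive single vertices. The logarithms of the two counts agree up to an exponentially small relative error. We separate them by combining Korshunov's theorem with an entropy argument, a switching argument and the FKG inequality. Entropy was applied to Dedekind's problem by Kahn [9]. For small hyperedges we use the container method of Kleitman and Winston [11] and Sapozhenko [14]; see also [8]. To tell models apart we use a known principle: a normalizing constant creates interactions among the parents. It underlies the collapsibility theorem of Asmussen and Edwards [1]. Janzing, Sun and Schölkopf [6] showed that conditionals of low order can distinguish causal orders of binary variables.

Section 2 fixes terminology, and Section 3 recalls the tools we need. Section 4 contains the estimates for set systems. We count the models in Section 5 and describe a typical one in Section 6. Section 7 lists some open questions.

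## 2 Terminology and concepts

We write $[n]=\{1,\dots,n\}$ and $W_m=\binom m{\lfloor m/2\rfloor}$. The symbol $\log$ denotes the logarithm to base 2. Implied constants are absolute.

### 2.1 Hypergraphs

A *directed hyperedge* on a vertex set $V$ is a pair $(X,Y)$ of disjoint subsets, its *tail* and its *head*. Hyperedges with empty head do not affect factorizations, so we assume $Y\ne\emptyset$. Each vertex of $X$ is a *parent* of each vertex of $Y$, and two vertices of $Y$ are *neighbors*. The set of parents of $v$ is $pa(v)$.

A set $\mathcal H$ of hyperedges is a *directed acyclic hypergraph* (DAH) if there is no cyclic sequence of vertices in which each is a parent or a neighbor of the next, and at least one is a parent. Its *rank* is the largest value of $|X\cup Y|$. Its *chain components* are the connected components of the neighbor relation, and $c(\mathcal H)$ is their number. Each head lies in one component, and the corresponding tail avoids that component. A component is *terminal* if it meets no tail. A terminal component exists whenever $V\neq\emptyset$ [7, Proposition 1].

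### 2.2 Models

Throughout, every variable takes values in $\{0,\dots,q-1\}$ for a fixed $q\ge2$.

Let $\emptyset\neq\tau\subseteq V$ and $\bar\tau=V\setminus\tau$. A *$\tau$-family* is a collection $K$ of subsets of $V$ that meet $\tau$, which contains the singletons of $\tau$ and is closed under taking subsets that meet $\tau$. A *$K$-kernel* is a conditional distribution
$$f(x_\tau\mid x_{\bar\tau})=\frac1{Z(x_{\bar\tau})}\prod_{S\in K}\psi_S(x_S),\qquad Z(x_{\bar\tau})=\sum_{x_\tau}\prod_{S\in K}\psi_S(x_S),\tag{1}$$
where the $\psi_S$ are nonnegative and $Z$ is positive. For a chain component $\tau$, let $K_\tau$ be the smallest $\tau$-family containing $X\cup Y$ for every hyperedge $(X,Y)$ with $Y\subseteq\tau$.

**Definition 1.** The *model* defined by a DAH $\mathcal H$ is the set $\mathcal P(\mathcal H)$ of all products of one $K_\tau$-kernel for each chain component $\tau$. A model has *rank at most $r$* if some DAH of rank at most $r$ defines it. The number of such models on $[n]$ is $N_{n,r}$. We put $N_n=N_{n,\infty}$ and $N_{0,r}=1$.

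**Remark 1.** This is the factorization in equations (6) and (8) of [7], with the normalizing constant retained. As in the examples of that paper, a vertex that lies in no head has an arbitrary marginal distribution.

Every model contains the uniform distribution. For a model $\mathcal P'$ on $\bar\tau$, let $\mathcal P'*K$ be the set of products of a member of $\mathcal P'$ and a $K$-kernel. If $\tau$ is terminal in $\mathcal H$, then $\mathcal P(\mathcal H)=\mathcal P(\mathcal H')*K_\tau$, where $\mathcal H'$ is obtained by deleting $\tau$ and the hyperedges that meet it.

### 2.3 Complexes

A *complex* on $[m]$ is a nonempty family of subsets of $[m]$ that is closed under taking subsets. Let $\mathcal L(m,j)$ be the set of complexes whose members have at most $j$ elements, and let $d(m,j)=|\mathcal L(m,j)|$. The Dedekind number also counts the empty family, so $d(m,\infty)=D_m-1$.

We write $A_k$ for the family of $k$-sets in $A$. In a complex, the density $|A_k|/\binom mk$ is nonincreasing in $k$, by double counting. Taking all sets of size less than $k$ and an arbitrary family of $k$-sets gives
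$$d(m,j)\ge2^{\binom mk}\qquad(1\le k\le j).\tag{2}$$
For a family $U$ of $(k-1)$-sets, $\nabla U$ is the family of $k$-sets containing a member of $U$. The *link* of $B\in\mathcal L(m+1,j)$ is
$$\operatorname{lk}B=\{S\subseteq[m]:S\cup\{m+1\}\in B\}.$$

Three quantities will control the count.

- $\pi(m,j)$ is the probability that $\operatorname{lk}B\subseteq A$, for independent uniform $A\in\mathcal L(m,j)$ and $B\in\mathcal L(m+1,j)$.
- $\eta(m,j)$ is the proportion of complexes in $\mathcal L(m,j)$ that miss a singleton or contain a set of size $m-1$.
- $\lambda(m,k)=\binom m{k-1}2^{-(m-k+1)}$ is the expected number of $(k-1)$-sets that lie in no member of a uniformly random family of $k$-sets.

## 3 Tools for counting complexes

We need only the following consequence of Korshunov's asymptotic formula for $D_m$.

**Theorem 1** ([12]; see also [8, 14]). $\log D_m=W_m+O(2^{m/2})$.

The set $\mathcal L(m,j)$ is a distributive lattice under union and intersection, so the next result applies to it.

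**Theorem 2** (FKG inequality [3]). *Under the uniform distribution on a finite distributive lattice, increasing events $E_1,\dots,E_t$ satisfy $\Pr(\bigcap_i E_i)\ge\prod_i\Pr(E_i)$.*

Let $A$ be a random family of subsets of $[m]$, and write $\operatorname{Ent}$ for Shannon entropy. List the subsets of $[m]$ in order of nonincreasing size. Let $h_S$ be the conditional entropy of the indicator of $S\in A$ given all earlier indicators. Put
$$h_k=\sum_{|S|=k}h_S=\operatorname{Ent}(A_k\mid A_{k+1},\dots,A_m),$$
so that $\sum_kh_k=\operatorname{Ent}(A)$. Conditioning does not increase entropy. Hence, as in the proof of Shearer's inequality [2], every collection $\mathcal Q$ of subsets satisfies
$$\sum_{S\in\mathcal Q}h_S\le\operatorname{Ent}(A\cap\mathcal Q).\tag{3}$$

## 4 Random complexes

Throughout this section $m\ge m_0$, where $m_0$ is a sufficiently large absolute constant. All estimates are uniform in $j$.

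### 4.1 Complexes with large members

In this subsection $m/5\le j\le\infty$, and
$$\kappa=\min(j,\lceil m/2\rceil),\qquad L=\binom m{\kappa-1},\qquad s=m-\kappa+1,\qquad\lambda=\lambda(m,\kappa)=L2^{-s}.$$
Note that $\binom m\kappa=O(L)$, that $\lambda\le L/m$, and that $L$ is exponentially large in $m$.

**Lemma 1.** *We have $\log d(m,j)\le\binom m\kappa+o(L/m)$ and $\log(1+d(m,\kappa-2))\le\binom m{\kappa-2}+o(L/m)$.*

*Proof.* Let $1\le k\le m/2$, and let $A$ be uniform in $\mathcal L(m,k)$. A set of size at most $k$ lies in a uniformly random $2k$-set $R$ with probability at least $\binom{2k}k/\binom mk$. Apply (3) to the power set of $R$ and average over $R$. By Theorem 1,
$$\log d(m,k)\le\frac{\binom mk}{\binom{2k}k}\log D_{2k}=\binom mk\Big(1+O(\sqrt k\,2^{-k})\Big).$$
Taking $k=\kappa-2$ gives the second claim. Taking $k=j$ gives the first when $j\le m/2$. When $j>m/2$, the first claim follows directly from Theorem 1. ∎

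Set $\delta=1/20$ if $j\le m/4$, and $\delta=m^{-2}$ otherwise.

**Lemma 2.** *For uniform $B\in\mathcal L(m+1,j)$, the probability that $\operatorname{lk}B$ has fewer than $\delta L$ members of size $\kappa-1$ is at most $2^{-L/m}$. Moreover, $\eta(m+1,j)\le3(m+1)2^{-L/m}\le 2^{-m}$.*

*Proof.* Write $C=\operatorname{lk}B$. The complex $B$ is determined by its restriction to $[m]$, the members of $C$ of size at most $\kappa-2$, and the remaining members of $C$. Lemma 1 bounds the number of choices for the first two parts. Let $2^E$ be the number of choices for the third part when $|C_{\kappa-1}|<\delta L$.

By (2), $\log d(m+1,j)\ge\binom m\kappa+L$. Thus the logarithm of the probability in question is at most
$$-L+\binom m{\kappa-2}+E+o(L/m)=-\frac{m-2\kappa+3}{m-\kappa+2}\,L+E+o(L/m).$$
The fraction is always at least $2/m$.

**Case 1:** $j\le m/4$. Then $C$ has no member larger than $\kappa-1$, so $E\le H_2(1/20)L<0.3L$. The fraction is at least $2/3$.

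**Case 2:** $m/4<j\le\lceil m/2\rceil$. For the same reason, $E\le H_2(m^{-2})L=o(L/m)$.

**Case 3:** $j>\lceil m/2\rceil$. The densities of $C$ are nonincreasing, so the third part has at most $\delta2^m$ members. As $L=\Theta(2^m/\sqrt m)$, we get $E\le H_2(m^{-2})2^m=o(L/m)$.

In each case the logarithm is at most $-L/m$.

Exactly $d(m,j)$ complexes $B$ miss $\{m+1\}$. Their links are empty, so $d(m,j)\le2^{-L/m}d(m+1,j)$. A complex containing $[m]$ is determined by its link, so there are at most $d(m,j)+1\le 2d(m,j)$ of these. Summing over the $m+1$ vertices gives the bound on $\eta$. ∎

**Lemma 3.** *Let $\mathcal S$ be a family of $(\kappa-1)$-sets, and let $\mathcal G\subseteq\mathcal L(m,j)$. Suppose that every $A\in\mathcal G$ contains $\mathcal S$, and that for each such $A$ at least $M$ members of $\mathcal S$ lie in no member of $A_{\kappa+1}$. Then $|\mathcal G|\le2^{-M2^{-s}}d(m,j)$.*

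*Proof.* Consider the pairs $(A,U)$ in which $A\in\mathcal G$ and $U$ is any family of such members of $\mathcal S$. Give the pair weight $2^{-s|U|}$. The total weight is at least $|\mathcal G|(1+2^{-s})^M$.

Map $(A,U)$ to the complex $A'$ obtained from $A$ by deleting the members of $U$ and all their supersets. Then $U=\mathcal S\setminus A'$. Furthermore, $A\setminus A'$ consists of $U$ and a subfamily of $\nabla U$, and $|\nabla U|\le s|U|$. So each $A'\in\mathcal L(m,j)$ receives total weight at most 1. The claim follows because $1+x\ge2^x$ on $[0,1]$. ∎

**Proposition 1.**

(i) *If $m/5\le j\le m/4$, then $\pi(m,j)\le2\cdot2^{-\lambda/20}$.*

(ii) *If $j>m/4$, then $\pi(m,j)\le3\cdot2^{-\lambda/(2m^3)}$ and $\lambda\ge2^{m/20}$.*

*Proof.* The bound on $\lambda$ in (ii) follows from $H_2(1/4)-3/4>1/20$. By Lemma 2, links with fewer than $\delta L$ members of size $\kappa-1$ contribute at most $2^{-L/m}\le2^{-\lambda}$ to $\pi(m,j)$. It remains to bound $\rho=\Pr(\mathcal S\subseteq A)$ for a fixed family $\mathcal S$ of at least $\delta L$ sets of size $\kappa-1$.

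If $\kappa=j$, then $A_{\kappa+1}$ is always empty, and Lemma 3 gives $\rho\le2^{-\delta\lambda}$. This suffices in both parts. Assume from now on that $j>\kappa=\lceil m/2\rceil$.

Let $\mathcal F$ be the set of complexes in $\mathcal L(m,j)$ that contain every $(\kappa-1)$-set. We first bound $|\mathcal F|$. Let $A$ be uniform in $\mathcal F$, and use the notation of Section 3. Then $h_k=0$ for $k<\kappa$. Also $\sum_kh_k\ge W_m$, since $\mathcal F$ contains the complexes counted in (2) for $k=\kappa$.

Apply (3) to the collection of sets containing $i$, and sum over $i\in[m]$. Since $mW_{m-1}=\kappa W_m$, Theorem 1 gives
$$\sum_kkh_k\le m\log D_{m-1}=\kappa W_m+O(m2^{m/2}).$$
Therefore
$$\sum_{k>\kappa}h_k\le\sum_k(k-\kappa)h_k=O(m2^{m/2}),\qquad\text{and so}\qquad h_\kappa\ge W_m-O(m2^{m/2}).$$

Let $R$ be the number of $\kappa$-sets that lie in a member of $A_{\kappa+1}$. These sets are forced to belong to $A$, so $h_\kappa\le W_m-\mathbb ER$. Hence $\mathbb ER=O(m2^{m/2})$. At most $mR$ sets of size $\kappa-1$ lie in a member of $A_{\kappa+1}$. By Markov's inequality, $mR\le L/2$ for at least half of the complexes in $\mathcal F$. Applying Lemma 3 to this half and the family of all $(\kappa-1)$-sets yields
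$$|\mathcal F|\le2\cdot2^{-\lambda/2}\,d(m,j).$$

We pass from $\mathcal F$ to $\mathcal S$ by a version of the square root trick of percolation theory. Take the images of $\mathcal S$ under $m^3$ independent random permutations of $[m]$. The expected number of $(\kappa-1)$-sets missed by all of them is at most $2^m(1-m^{-2})^{m^3}<1$. So there are $m^3$ images that cover all $(\kappa-1)$-sets.

For uniform $A\in\mathcal L(m,j)$, containing a given image is an increasing event of probability $\rho$. By Theorem 2, $\rho^{m^3}\le|\mathcal F|/d(m,j)$. Thus $\rho\le2\cdot2^{-\lambda/(2m^3)}$, which proves (ii). ∎

### 4.2 Complexes with small members

When $\lambda(m,j)$ is small, the complexes counted in (2) are almost all there are.

**Proposition 2.** *If $2\le j\le0.24m$, then $d(m,j)\le2^{\binom mj}e^{2\lambda(m,j)}$.*

*Proof.* Put $s=m-j+1$ and $L=\binom m{j-1}$, so that $j/s\le6/19$. Fix the family $U$ of $(j-1)$-sets missing from a complex. There are $2^{\binom mj-|\nabla U|}$ choices for its $j$-sets. A set of size less than $j-1$ can be missing only if all its supersets of size $j-1$ are in $U$. By double counting, the number of such sets is at most
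$$\frac{|U|}L\sum_{k\le j-2}\binom mk\le|U|\sum_{i\ge1}(6/19)^i\le|U|/2.$$
Thus $d(m,j)\le2^{\binom mj}\sum_Uw(U)$, where $w(U)=2^{|U|/2-|\nabla U|}$.

Call two $(j-1)$-sets adjacent if their union has size $j$. This graph has maximum degree less than $m^2$. The weight $w$ is multiplicative over the connected components of $U$, so
$$\sum_Uw(U)\le\exp\Big(\sum_{U\ne\emptyset\text{ connected}}w(U)\Big).$$
Families with one member contribute $\sqrt2\,\lambda(m,j)$ to the exponent. Every other connected family has $g=|\nabla U|\ge2s-1$.

For such a family, build $T\subseteq U$ greedily. As long as some member of $U$ has at least $\sqrt s$ supersets of size $j$ outside $\nabla T$, add it to $T$. At the end, $1\le|T|\le g/\sqrt s$. Let $\Gamma(T)$ consist of the $(j-1)$-sets that have more than $s-\sqrt s$ supersets in $\nabla T$. Then $U\subseteq\Gamma(T)$ and
$$|\Gamma(T)|\le\frac{jg}{s-\sqrt s}\le0.32g.$$

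Each member of $U$ is in $T$ or adjacent to a member of $T$. Hence $T$ is connected by steps of distance at most 3. By traversing a spanning tree, we can list $T$ as a walk of $\lfloor2g/\sqrt s\rfloor$ such steps, with pauses allowed. For given $g$ there are therefore at most $Lm^{12g/\sqrt s}\le L2^{0.01g}$ possibilities for $T$.

For each of them, $\sum_{U\subseteq\Gamma(T)}2^{|U|/2}\le(1+\sqrt2)^{0.32g}\le2^{0.41g}$. So the connected families with at least two members contribute at most
$$\sum_{g\ge2s-1}L2^{-0.58g}=O(L2^{-1.16s})=o(\lambda(m,j)).$$
The exponent is thus at most $2\lambda(m,j)$. ∎

## 5 Counting Bayesian hypergraph models

### 5.1 Terminal components

**Definition 2.** A $\tau$-family is *proper* if it contains every two-element set that meets $\tau$, and each of its members has fewer than $|\bar\tau|$ elements.

**Lemma 4.** *Let $K$ be a proper $\tau$-family whose members have at most $r$ elements, and let $\mathcal P'$ be a model of rank at most $r$ on $\bar\tau$. Then $\mathcal P'*K$ is a model of rank at most $r$. Different triples $(\tau,K,\mathcal P')$ of this kind give different models.*

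*Proof.* Take a DAH of rank at most $r$ defining $\mathcal P'$, and add the hyperedges $(S\setminus\tau,S\cap\tau)$ for $S\in K$. The result is a DAH with terminal component $\tau$, and it defines $\mathcal P=\mathcal P'*K$.

For a strictly positive $f\in\mathcal P$ and $S\subseteq V$, put
$$\phi_S(x)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\log f(x_T,0_{V\setminus T}).$$
Call $S$ an *interaction* of $\mathcal P$ if $\phi_S\not\equiv0$ for some such $f$. A summand of $\log f$ that depends only on $x_R$ contributes nothing to $\phi_S$ unless $S\subseteq R$. By (1), every interaction that meets $\tau$ therefore belongs to $K$.

Conversely, every $S\in K$ is an interaction. To see this, take the uniform distribution on $\bar\tau$, put $\psi_S(1,\dots,1)=2$, and let all other values of the potentials be 1.

Next we show that $\bar\tau$ is an interaction. Choose $v\in\tau$ and $y>0$. Take the uniform distribution on $\bar\tau$. Put $\psi_{\{v\}}(1)=(q-1)y$ and $\psi_{\{u,v\}}(1,1)=2$ for $u\in\bar\tau$, and let all other values be 1. If exactly $k$ coordinates of $x_{\bar\tau}$ equal 1, then $Z=q^{|\tau|-1}(q-1)(1+2^ky)$. With $m=|\bar\tau|$ we obtain
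$$\phi_{\bar\tau}(1,\dots,1)=-\log\prod_{k=0}^m(1+2^ky)^{(-1)^{m-k}\binom mk}.$$
The linear factors have distinct roots, so the product is a nonconstant rational function of $y$. It differs from 1 for some $y>0$.

Now suppose that a second triple $(\sigma,J,\mathcal P'')$ gives the same model, and that $\sigma\ne\tau$. We may assume $|\tau|\le|\sigma|$. Then the interaction $\bar\tau$ meets $\sigma$, so it belongs to $J$. But $|\bar\tau|\ge|\bar\sigma|$, which contradicts the properness of $J$. Hence $\mathcal P$ determines $\tau$. It then determines $K$ as the family of interactions that meet $\tau$, and $\mathcal P'$ as the set of marginals on $\bar\tau$. ∎

**Example 1.** On $[4]$, take the hyperedges $(\{u\},\{v\})$ for all $u<v$. The family $K_{\{4\}}$ is proper. By Lemma 4, reversing all the hyperedges changes the model, although neither DAH implies any conditional independence.

Let $3\le r\le\infty$, and from now on put $j=r-1$. For $z>0$ define
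$$a_n(z)=\frac1{n!\prod_{i=0}^{n-1}d(i,j)}\sum_{\mathcal P}\ \max_{\mathcal H}z^{\,n-c(\mathcal H)}.$$
The sum is over the models of rank at most $r$ on $[n]$, and the maximum is over the DAHs of rank at most $r$ that define $\mathcal P$. The parameter $z$ will be needed only for Theorem 6. For counting we use
$$a_n=a_n(1)=\frac{N_{n,r}}{n!\prod_{i<n}d(i,j)}.$$
For a fixed $t$-set $\tau\subseteq[n]$, let $p(n,t)$ be the number of proper $\tau$-families with members of size at most $r$, divided by $\prod_{i=n-t}^{n-1}d(i,j)$.

**Lemma 5.** *For $n\ge2$,*
$$a_n(z)\le a_{n-1}(z)+\pi(n-2,j)\sum_{t=2}^n\frac{z^{t-1}}{t!}\,a_{n-t}(z),\tag{4}$$
$$a_n\ge\sum_{t=1}^n\frac{p(n,t)}{t!}\,a_{n-t}.\tag{5}$$
*Moreover, $p(n,1)=1-\eta(n-1,j)$, and*
$$p(n,t)\ge\prod_{i=n-t}^{n-1}\frac{2^{\binom ik}}{d(i,j)}\qquad\text{if }2\le k\le j\text{ and }k+1<n-t.\tag{6}$$

*Proof.* Let $\tau=\{n-t+1,\dots,n\}$. A $\tau$-family $K$ with members of size at most $r$ is determined by the complexes
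$$A^{(i)}=\{S\subseteq[i]:S\cup\{i+1\}\in K\}\in\mathcal L(i,j),\qquad n-t\le i<n.$$
For $t=1$ this is a bijection, which gives the value of $p(n,1)$. For $t\ge2$, the closure property of $K$ implies $\operatorname{lk}A^{(n-1)}\subseteq A^{(n-2)}$. In that case there are at most $\pi(n-2,j)\prod_{i=n-t}^{n-1}d(i,j)$ such families.

For each model, choose a DAH $\mathcal H$ attaining the maximum and a terminal component $\tau$ of it. The model is determined by $\tau$, $K_\tau$ and the model $\mathcal P(\mathcal H')$ on $\bar\tau$. If $|\tau|=t$, then $n-c(\mathcal H)=(t-1)+(n-t-c(\mathcal H'))$. Summing over $t$ and the $\binom nt$ choices of $\tau$ gives (4).

Inequality (5) counts the models supplied by Lemma 4. For (6), let $K$ consist of all sets of size at most $k$ that meet $\tau$, together with an arbitrary family of $(k+1)$-sets that meet $\tau$. Every such $K$ is proper, and there are $\prod_{i=n-t}^{n-1}2^{\binom ik}$ of them. ∎

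### 5.2 Hyperedges of arbitrary size

**Theorem 3.** *For each $q\ge2$ there is a constant $\gamma>0$ such that, as $n\to\infty$,*
$$N_n=\Big(\gamma-2^{-2^{n/2+O(\log n)}}\Big)\;n!\prod_{i=0}^{n-1}(D_i-1).$$

*Proof.* Take $j=\infty$. In Section 4.1 we then have $L=\Theta(2^m/\sqrt m)$ and $\lambda=\Theta(2^{m/2}/\sqrt m)$. For large $m$, Proposition 1 and Lemma 2 give
$$\pi(m,\infty)\le2^{-2^{m/2}/m^4},\qquad\eta(m,\infty)\le2^{-2^m/m^2}.\tag{7}$$
By (4), $\max_{k\le n}a_k\le(1+\pi(n-2,\infty))\max_{k<n}a_k$. By (5), $a_n\ge(1-\eta(n-1,\infty))a_{n-1}$. Every $a_n$ is positive, so (7) shows that the sequence lies between two positive constants.

Apply (6) with $t=2$ and $k=\lfloor(n-1)/2\rfloor$. Here $\binom{n-2}k=W_{n-2}$ and $\binom{n-1}k=W_{n-1}$. For large $n$, Theorem 1 gives
$$p(n,2)\ge2^{-O(2^{n/2})}.\tag{8}$$
This is much larger than $\eta(n-1,\infty)$. The first two terms of (5), together with (4), now show that for large $n$
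$$2^{-O(2^{n/2})}\le a_n-a_{n-1}\le O\big(\pi(n-2,\infty)\big).$$
So $a_n$ eventually increases to a finite limit $\gamma$. Summing the increments after $n$ gives the error term. ∎

**Corollary 1.** *We have $\log N_n=\sum_{i<n}W_i+O(2^{n/2})$. Furthermore,*
$$\log\frac{N_n}{D_n}=(c_n+o(1))\,\frac{W_n}n,$$
*where $c_n=2/3$ for even $n$ and $c_n=4/3$ for odd $n$.*

*Proof.* The first claim follows from Theorems 1 and 3. The ratio $W_{i-1}/W_i$ equals $\frac12$ for even $i$ and $\frac12(1+1/i)$ for odd $i$. For $t\le n/2$ this gives
$$W_{n-t}=2^{-t}W_n\big(1+\omega_t/n+O(t^2/n^2)\big),$$
where $\omega_t=\lfloor t/2\rfloor$ for even $n$ and $\omega_t=\lceil t/2\rceil$ for odd $n$. The terms with $t>n/2$ sum to $O(2^{n/2})$. The second claim follows because $\sum_{t\ge1}2^{-t}\omega_t=c_n$. ∎

### 5.3 Hyperedges of bounded size

For finite $r\ge3$, let $\nu_r$ be the largest integer $m$ with $\lambda(m,j)\ge1$, that is, with
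$$\binom m{r-2}\ge2^{m-r+2}.$$
For $m\ge4j$ we have
$$\frac12\le\frac{\lambda(m+1,j)}{\lambda(m,j)}=\frac{m+1}{2(m-j+2)}\le\frac23.\tag{9}$$
Since $H_2(\alpha)=1-\alpha$, Stirling's formula gives $\log\lambda(\lfloor j/\alpha\rfloor,j)=O(\log j)$. Together with (9), this shows that
$$\nu_r=r/\alpha+O(\log r),\qquad 1/\alpha=4.403\ldots.$$
We write $\ell=\max(0,n-\nu_r)$.

Let $u_k$ be the sum of $1/(t_1!\cdots t_b!)$ over all sequences of positive integers, of any length $b$, with sum $k$. Then $u_k>0$ and $\sum_ku_kx^k=1/(2-e^x)$. The pole nearest to the origin is $\ln2$, and it is simple. Hence
$$u_k(\ln2)^k\longrightarrow\frac1{2\ln2}.\tag{10}$$

**Lemma 6.** *Let $\xi(z)=\ln(1+z)/z$. Uniformly in $n\ge0$, $3\le r<\infty$ and $1/2\le z\le2$,*
$$a_n=\Omega\big((\ln2)^{-\ell}\big)\qquad\text{and}\qquad a_n(z)=O\big(\xi(z)^{-\ell}\big).$$

*Proof.* For all large $r$ we have $\max(m_0,4.2j)\le\nu_r\le5j$, and we put $\mu=\nu_r$. For each of the finitely many remaining $r$, fix an integer $\mu\ge\max(m_0,4.2j,\nu_r)$. Then $\mu-\nu_r=O(1)$, so we may replace $\ell$ by $\max(0,n-\mu)$.

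**Case 1:** $n\le\mu$. The exceptional values of $r$ give only finitely many pairs $(n,r)$, so assume $\mu=\nu_r$. We claim that $\sum_{m\le\mu}\pi(m,j)=O(1)$. For $m_0\le m<4j$, use Proposition 1(ii). For $4j\le m\le\mu$, inequality (9) gives $\lambda(m,j)\ge(3/2)^{\mu-m}$, and Proposition 1(i) applies. Both bounds have bounded sums, which proves the claim.

By (4), the running maximum of $a_n(z)$ grows by a factor of at most $1+3\pi(n-2,j)$ at step $n$. Hence $a_n(z)=O(1)$.

For $n\le m_0+1$ we have $a_n\ge1/(n!\prod_{i<n}D_i)=\Omega(1)$. For larger $n\le\mu$, Lemma 2 and (5) give $a_n\ge(1-2^{2-n})a_{n-1}$. Hence $a_n=\Omega(1)$.

**Case 2:** $n=\mu+k$ with $k\ge1$. Since $\lambda(\mu+1,j)<1$, inequality (9) gives $\sum_{i\ge\mu}\lambda(i,j)\le6$. By (6) and Proposition 2,
$$p(m,t)\ge\prod_{i=m-t}^{m-1}e^{-2\lambda(i,j)}\qquad\text{whenever }m-t\ge\mu.$$
Iterating (5) down to $\mu$ therefore gives $a_{\mu+k}\ge e^{-12}u_ka_\mu$. The lower bound follows from (10) and Case 1.

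For the upper bound, write $\xi=\xi(z)$. Then $\xi<1$ and $\sum_{t\ge1}z^{t-1}\xi^t/t!=1$. Put $b_k=\xi^ka_{\mu+k}(z)$. Use (4) with $\pi\le1$, and bound the terms with $t\ge k$ by Case 1. This gives
$$b_k\le\sum_{t=1}^{k-1}\frac{z^{t-1}\xi^t}{t!}\,b_{k-t}+O(2^k/k!).$$
So the running maximum of $b_k$ increases by $O(2^k/k!)$ at step $k$, and it stays bounded. ∎

**Theorem 4.**

(i) *Uniformly in $n\ge r\ge3$,*
$$N_{n,r}=\Theta\Big((\ln2)^{-\max(0,\,n-\nu_r)}\;n!\prod_{i=0}^{n-1}d(i,r-1)\Big).$$

(ii) *For fixed $r\ge3$ and $q\ge2$ there is a constant $\gamma_r>0$ such that*
$$N_{n,r}=(\gamma_r+o(1))\,\frac{2^{\binom nr}\,n!}{(\ln2)^n}.$$

*Proof.* Part (i) is Lemma 6 with $z=1$.

For (ii), put $\varepsilon_n=\sum_{t=1}^na_{n-t}/t!-a_n$ for $n\ge1$. Then $\varepsilon_1=0$, and $\varepsilon_n\ge0$ by (4). Solving this recurrence with $a_0=1$ gives
$$a_n=u_n-\sum_{k=1}^n\varepsilon_ku_{n-k}.$$
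By (10), the numbers $u_k(\ln2)^k$ lie between two positive constants. Since $a_n>0$, it follows that $\sum_k\varepsilon_k(\ln2)^k<\infty$. By dominated convergence, $a_n(\ln2)^n$ has a limit, and this limit is positive by (i).

Finally,
$$2^{-\binom nr}\prod_{i<n}d(i,j)=\prod_{i<n}2^{-\binom ij}d(i,j).$$
This product converges to a positive limit by (2), (9) and Proposition 2. ∎

## 6 Chain components and intervention in a typical model

**Definition 3.** A model on an $n$-set $V$ is *$m$-rigid* if there are distinct vertices $v_{m+1},\dots,v_n$ with the following property. In every DAH defining the model, each $\{v_i\}$ is a chain component and $pa(v_i)=V\setminus\{v_i,\dots,v_n\}$.

**Theorem 5.** *For all sufficiently large $m$ and all $n>m$, the proportion of the $N_n$ models on $[n]$ that are not $m$-rigid is $2^{-2^{m/2+O(\log m)}}$.*

*Proof.* Take $j=\infty$, and normalize all counts on $[n]$ by $n!\prod_{i<n}(D_i-1)$. Since $a_n=\Theta(1)$, it suffices to estimate the normalized number $w_n$ of models that are not $m$-rigid. Note that $w_m=0$.

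Call a model *exceptional* if some DAH defining it has a terminal component $\tau$ such that $|\tau|\ge2$ or $K_\tau$ is not proper. The count in the proof of (4) shows that the normalized number of exceptional models is $O(\pi(n-2,\infty)+\eta(n-1,\infty))$.

Suppose that $\mathcal P$ is not exceptional. By Lemma 4, all DAHs defining it have the same terminal component $\{v\}$, and deleting $v$ always leaves the same model $\mathcal P'$. By properness, every other vertex is a parent of $v$. So if $\mathcal P'$ is $m$-rigid, then so is $\mathcal P$. Hence
$$w_n\le w_{n-1}+O\big(\pi(n-2,\infty)+\eta(n-1,\infty)\big),$$
and (7) gives the upper bound.

For the lower bound, start with any model on $m-1$ of the vertices. Add a component with two vertices, and then add the other $n-m-1$ vertices one at a time, always with proper families. By Lemma 4 the resulting models are distinct. By (7) and (8), their normalized number is
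$$\tfrac12\,a_{m-1}\,p(m+1,2)\prod_{i=m+2}^np(i,1)\ge2^{-O(2^{m/2})}.$$
In the DAH just constructed, the condition of Definition 3 forces $v_n,\dots,v_{m+2}$ to be the vertices that were added singly. The two vertices of the larger component are parents of none of the remaining $m+1$ vertices. So no vertex can serve as $v_{m+1}$, and these models are not $m$-rigid. ∎

**Remark 2.** Let $f$ be a strictly positive member of an $m$-rigid model, and let $I\subseteq\{v_{m+1},\dots,v_n\}$. The intervention formula of [7, Section 6.2] becomes
$$f(x\,\|\,x_I)=f(x)\Big/\prod_{v\in I}f(x_v\mid x_{pa(v)}).$$
All DAHs defining the model therefore agree on the effect of this intervention. The Markov properties do not supply this information. They are those of the chain graph formed by the parent and neighbor relations, called the shadow in [7]. Reordering $v_{m+1},\dots,v_n$ in the shadow preserves its underlying graph and its minimal complexes in the sense of Frydenberg [4]. So all $(n-m)!$ orders are Markov equivalent.

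When the hyperedges are small enough, chain components with several vertices are no longer rare.

**Theorem 6.** *Let $n\ge r\ge3$ and $y\ge0$. Put $\ell=\max(0,n-\nu_r)$ and $\beta=1-1/(2\ln2)=0.278\ldots$. For all but a proportion $O(e^{-y/2})$ of the models of rank at most $r$ on $[n]$, every DAH $\mathcal H$ of rank at most $r$ defining the model satisfies*
$$\big|\,n-c(\mathcal H)-\beta\ell\,\big|\le y\sqrt{\ell+1}.$$

*Proof.* Put $\theta=1/(2\sqrt{\ell+1})$ and $z=e^{\pm\theta}$, so that $1/2\le z\le2$. Taylor expansion gives $\ln(\xi(1)/\xi(z))=\pm\beta\theta+O(\theta^2)$. By Lemma 6, the average over all models of
$$\max_{\mathcal H}\ \exp\big(\pm\theta\,(n-c(\mathcal H)-\beta\ell)\big)$$
equals $e^{\mp\beta\theta\ell}a_n(z)/a_n=O(e^{O(\theta^2\ell)})=O(1)$. Now apply Markov's inequality for each sign. ∎

Fix $\epsilon>0$ and let $n$ be large. If $r\ge(\alpha+\epsilon)n$, then $\ell=0$, so $n-c(\mathcal H)$ is bounded in probability. If $3\le r\le(\alpha-\epsilon)n$, then with probability tending to 1,
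$$n-c(\mathcal H)=\beta\,(n-r/\alpha)+o(n).$$

## 7 Conclusion and Future Work

We have replaced the lower bound in Remark 8 of [7] by an asymptotic formula for the number of Bayesian hypergraph models, and have found the order of that number for every rank $r\ge3$. A typical model of unrestricted rank orders all but boundedly many of its variables. The number of chain components falls linearly below $n$ only when the rank is below about $0.227n$.

Several questions remain. We have not computed $\gamma$ or $\gamma_r$. Rank 2 is not covered, because a typical component then lacks many two-element sets and Lemma 4 does not apply. Finally, Theorem 5 recovers the causal order from the whole model. It would be useful to know how many observations from one member of a typical model are needed to recover it.
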